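# Incentives for Collaborative Learning among Competitors with Unrestricted Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that train a model together may also compete, and can then profit from corrupting their updates. Known payment rules for federated SGD deter particular corruptions, such as added noise or inflated gradients, and do so only approximately. We give a budget-balanced rule that allows training messages to be arbitrary functions of the sender's information. With $N$ players and $T$ rounds, every equilibrium attains the rate $O(1/(NT)+1/T^2)$ of honest training on strongly convex objectives. Analogous guarantees hold for convex and non-convex objectives. We require that one player, after training, reports unbiased gradients at two samples. This report has no effect on that player's reward, and we show that some condition of this kind is necessary. Against adaptive noise attacks, our rule combined with server noise makes exact honesty dominant. Against unrestricted attacks, no mechanism that learns can make exact honesty an equilibrium for all distributions and rewards.

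## 1 Introduction

Federated learning lets several institutions train a model on their combined data by exchanging gradients. If the institutions compete, each also has a reason to make that model worse. Dorner et al. (2023) formalized this conflict as a game and proposed charging players for the distance between their update and the average. Their main result on SGD (Theorem 6.1) considers players who add independent zero-mean noise, at magnitudes fixed before training. It shows that penalties proportional to $1/\epsilon$ keep these magnitudes below $\epsilon$. This gives excess loss $O((1+M+\epsilon^2)/(NT)+1/T^2)$ on strongly convex objectives, where $M$ controls the gradient variance.

A server cannot enforce such a restriction on attacks. A competitor can bias its updates, shrink them, reuse data, or react to what the others have sent. The restriction also matters for the conclusion: under the penalty above, a player who always sends zero can collect an amount that diverges with $T$. Later work adds gradient amplification to the permitted attacks, but still excludes shrinking (Chakarov et al., 2024; Chen and Wang, 2026).

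**Contributions.** We keep the SGD update of Dorner et al., change the payments, and add one message after training.

- Our main result (Theorem 6.1) gives their rate with **no restriction on how training messages are manipulated**. It holds at every strategy profile in which no player gains by switching to honesty, and hence at every equilibrium. Instead of assuming that all training messages are unbiased, we assume this only of the added message, whose sender is indifferent to its content.
- For noise attacks, even adaptive ones, a finite penalty combined with server noise makes **exact honesty dominant** (Theorem 5.2).
- The guarantees extend to **convex and non-convex** objectives (Theorem 6.3). If the server holds two samples, they also withstand **arbitrary cartels** (Corollary 5.3). Dorner et al. treated non-convex objectives experimentally and left collusion open.
- For unrestricted attacks, exact honesty is impossible, and so is a guarantee for all equilibria without any assumption on indifferent players (Proposition 4.2).

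## 2 Related work

**Incentives in federated optimization.** The closest works are Dorner et al. (2023) and two successors. Chakarov et al. (2024) consider heterogeneous clients who send $ag+b\xi$, where $g$ is a stochastic gradient, $|a|\ge1$ and $\xi$ is noise, along with some extensions of this class. For strongly convex losses, they show that best responses to honest opponents are approximately honest. Chen and Wang (2026) study attacks of this form with $a\ge1$ on networks without a server. They cover convex losses and keep the gain from manipulation bounded as $T$ grows. We use a server and an audit, and our main results concern identically distributed data. In return, we allow all attacks and control all equilibria.

**Truthful data sharing.** General misreporting has been studied when data is submitted once. Chen, Zhu and Kandasamy (2023) treat normal means. Sim et al. (2026) obtain a truthful equilibrium from a hidden validation set and an agreed Bayesian model. Our mechanism needs no prior or likelihood, and it handles players who react to each other over many rounds.

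**Mechanism design.** Several ingredients come from earlier work. Csóka, Liu, Rodivilov and Teytelboym (2024) and Csóka (2025) control all equilibria by giving each player a strategy with a guaranteed payoff. Summing the inequalities for one fixed deviation per player is also the method of Roughgarden (2015). A second-stage report from an indifferent agent appears in Mezzetti (2004), and a passive party who balances the budget appears in Holmström (1982). Our auxiliary iterates adapt a device of Nemirovski et al. (2009). Our contribution is to split the SGD error into individual shares that can be estimated from two samples, and whose mean is zero for an honest player whatever the others do.

## 3 Competitive federated learning with unrestricted attacks

**Formal setup.** There are $N\ge3$ players and $T\ge2$ rounds. Player $i$ holds samples $x^i_1,\dots,x^i_T$, and all samples are independent draws from a distribution $\mathcal D$ unknown to the server. The goal is to minimize $f=f_{\mathcal D}$ over a closed convex set $W\subseteq\mathbb R^d$. The stochastic gradient satisfies
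$$\mathbb E_x\, g(\theta,x)=\nabla f(\theta),\qquad \sup_{\theta\in W}\mathbb E_x\|g(\theta,x)\|^2<\infty .$$
We write $V(\theta)=\mathbb E_x\|g(\theta,x)-\nabla f(\theta)\|^2$.

Players $1,\dots,n$, with $n=N-2$, are *trainers*. Player $N-1$ is the *auditor* and player $N$ is the *bank*. Starting from a fixed $\theta_1\in W$, the server broadcasts $\theta_t$, receives a message $m^i_t\in\mathbb R^d$ from each trainer, and sets
$$\bar m_t=\frac1n\sum_{i=1}^n m^i_t+\nu_t,\qquad \theta_{t+1}=\Pi_W(\theta_t-\gamma_t\bar m_t).\tag{1}$$
Here $\nu_t\sim\mathcal N(0,\frac{\tau^2}{nd}I)$ is independent server noise. Only Theorem 5.2(b) needs $\tau>0$, and for $\tau=0$ this is ordinary FedSGD. We abbreviate $\nabla_t=\nabla f(\theta_t)$ and $V_t=V(\theta_t)$.

**Players' strategies.** The message $m^i_t$ may be any measurable function of $\theta_1,\dots,\theta_t$, the trainer's entire dataset, and a random seed. The function may depend on $\mathcal D$. Seeds are independent of the data and server noise, but may be correlated across trainers. So that expected payments exist, we require messages to have finite second moments whatever rules the others follow.

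After seeing $\theta_{T+1}$, each player chooses a final model $\theta^i\in W$ by an arbitrary *defense*, that is, a function of its information. The *honest* strategy sends $g(\theta_t,x^i_t)$ and adopts $\theta_{T+1}$.

A *noise attack* sends $g(\theta_t,x^i_t)+\delta_t$. The perturbation $\delta_t$ may depend on $\theta_1,\dots,\theta_t$, on $x^i_1,\dots,x^i_t$, and on private seeds $\xi_1,\dots,\xi_t$ that are independent of each other and of everything else. It must have mean zero over $\xi_t$ for all values of its other arguments. The attacks of Dorner et al. are the special case $\delta_t=\alpha_t\xi_t$ with constants $\alpha_t$.

**The audit.** Once the final models are fixed, the auditor is asked to report, for all $t\le T$,
$$a_t=g(\theta_t,x^{N-1}_1),\qquad b_t=g(\theta_t,x^{N-1}_2).$$
The audit is *truthful* if these values are reported. It is *unbiased* if they are reported up to zero-mean noise terms of fixed finite variance, independent of each other and of everything else. The auditor may thus use any attack that Dorner et al. allow.

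**Players' rewards.** Player $i$ maximizes the expectation of $U^i-p^i$. Here $p^i$ is a payment, and $U^i$ is any function of $\mathcal D,\theta_{T+1},\theta^1,\dots,\theta^N$ whose values, for fixed $\mathcal D$, lie in an interval of length $R$. The server knows only $R$.

**Assumptions on players' behaviour.** We use a weaker requirement than equilibrium.

**Definition 1.** A strategy profile is *rational* if no trainer can increase its expected reward by switching unilaterally to the honest strategy.

The honest profile is rational, and so is every pure, mixed or coarse correlated equilibrium. This remains true if trainers are confined to smaller strategy sets that contain honesty. For finite such sets, equilibria exist by Nash's theorem.

Our positive results also cover Bayes–Nash equilibria, where $\mathcal D$ is drawn from a prior and players receive private signals about it. It suffices that the assumptions hold conditionally on $\mathcal D$ with uniform constants, since the identities and bounds in the proofs can then be averaged over the prior. The server need not know the prior.

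## 4 Limits of honesty

We first examine the penalty of Dorner et al., in which all $N$ players train, $\tau=0$, and player $i$ pays
$$\sum_t C_t\Big(\|m^i_t-\bar m_t\|^2-\frac1{N-1}\sum_{j\ne i}\|m^j_t-\bar m_t\|^2\Big).\tag{2}$$

**Proposition 4.1.** *Let $f(\theta)=\theta^2/2$, $W=[-\frac12,\frac12]$ and $g(\theta,x)=\theta-x$, with $x$ uniform on $\{\pm1\}$. Under (2), a player who always sends zero against honest opponents receives at least $\frac{3(N-2)}{4N}\sum_tC_t$ in expectation. If the $U^i$ are constant, it is a Nash equilibrium for everyone to send zero.*

For the weights in their theorem, this income is $\Omega(\sqrt T/\epsilon)$ as $T\to\infty$, while $U^i$ stays bounded.

Other obstacles apply to every mechanism. In the *coin problem*, samples are Bernoulli$(p)$ with $p\in(0,1)$, and $f_p(\theta)=(\theta-p)^2/2$ on $W=[0,1]$. A *mechanism* is any protocol that computes an output $\theta$ and integrable payments from messages and independent randomness, together with prescribed honest strategies. Neither may depend on $p$ or on the rewards.

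**Proposition 4.2.** *Consider any mechanism for the coin problem, with unrestricted strategies and rewards $U^i=U(f_p(\theta))$.*

*(a) If honesty is a Nash equilibrium for every $p$ and every 1-Lipschitz $U$, then the law of $\theta$ under honest play does not depend on $p$.*

*(b) If $U=0$ and the game at $p=\frac14$ has a Nash equilibrium, then for some $p\in\{\frac14,\frac34\}$ there is a Nash equilibrium with $\mathbb Ef_p(\theta)\ge\frac1{32}$.*

Because of (a), our goal under unrestricted attacks is to match the quality of honest training. Because of (b), this requires trusted data or some assumption on how ties are broken. We assume that one player does not introduce bias when doing so cannot change its reward. Both propositions are proved in Appendix A.

## 5 Mechanisms for unrestricted attacks

### 5.1 A single round: mean estimation

Suppose the trainers are asked for independent unbiased estimates of a mean $\mu$, each with variance $\sigma^2$, and let $\tau=0$. For any messages,
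$$\|\bar m-\mu\|^2=\frac{\sigma^2}n+\frac1n\sum_iS^i,\qquad S^i=\langle m^i-\mu,\bar m-\mu\rangle-\frac{\sigma^2}n .$$
An honest trainer's error is uncorrelated with the other messages, so $\mathbb ES^i=0$ whatever the others send. If trainer $i$ is charged $CS^i$, rationality forces $\mathbb ES^i\le R/C$. The mean squared error is then at most $\sigma^2/n+R/C$. The server does not know $\mu$ or $\sigma^2$, but two independent reference estimates suffice to estimate $S^i$ without bias.

### 5.2 Many rounds

Over many rounds, small biases accumulate, and later messages can amplify an honest player's earlier noise. We therefore charge each message for its alignment with errors from the same or earlier rounds only.

**Definition 2.** Let $\Delta\ge0$ measure the error of a trajectory. A *certificate of level $\varepsilon_T$* consists of constants $q_t>0$ and vectors $y_t$ with two properties. Each $y_t$ is a linear combination, with known constant coefficients, of $(\theta_s,\nabla_s)_{s\le t}$ and $(\bar m_s)_{s<t}$. Moreover, for **every** sequence $\bar m_1,\dots,\bar m_T$,
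$$\Delta\le\varepsilon_T+\sum_{t=1}^T\Big[\langle\bar m_t-\nabla_t,\;y_t+q_t\bar m_t\rangle-\frac{q_t}n(V_t+\tau^2)\Big].\tag{3}$$

Section 6 constructs certificates. Given one, let $\hat y_t$ be $y_t$ with each $\nabla_s$ replaced by $a_s$. For a weight $C>0$, trainer $i$ pays the bank the signed amount
$$p^i=C\sum_{t=1}^T\Big[\langle m^i_t+\nu_t-b_t,\;\hat y_t+q_t\bar m_t\rangle-\frac{q_t}n\Big(\frac{\|a_t-b_t\|^2}2+\tau^2\Big)\Big].\tag{4}$$
The auditor pays and receives nothing. Transfers therefore sum to zero on every run, and the audit cannot affect the auditor's reward. In particular, a truthful audit is always a best response.

**Theorem 5.1.** *Fix a certificate and an unbiased audit.*

*(a) Whatever the other trainers do, an honest trainer's expected payment is at most zero. It equals zero if the audit is truthful.*

*(b) Every rational profile satisfies $\mathbb E\Delta\le\varepsilon_T+R/C$.*

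A trainer who switches to honesty may change the entire trajectory, because the others can react. By (a), their reaction has no effect on its expected payment. We thus never need to compare two trajectories, which is the step where Dorner et al. use non-adaptivity.

The same payments control noise attacks directly.

**Theorem 5.2.** *Fix a certificate, an unbiased audit and arbitrary strategies of the trainers other than $i$. Let $q=\min_tq_t$.*

*(a) Any noise attack that earns trainer $i$ at least as much as honesty satisfies $\sum_t\mathbb E\|\delta_t\|^2\le nR/(Cq)$.*

*(b) Let $\tau>0$ and $C>Rd/(4\tau^2q)$. Fix a defense for trainer $i$ that depends only on the broadcasts and its data. Then honest messages earn strictly more than every noise attack that is not almost surely zero.*

Part (a) gives $\epsilon$-honesty for adaptive attacks and arbitrary defenses. For (b), server noise smooths the expected reward, so the gain from a zero-mean perturbation is quadratic in its size and a finite penalty outweighs it. Remark B.3 extends (b) to a last-step correction like that of Dorner et al.

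**Corollary 5.3.** *Suppose the server holds two samples hidden from the players and acts as auditor and bank, so that $n=N$. Partition the players arbitrarily into cartels that pool their data. If no cartel can raise its total expected reward by switching jointly to honesty, then $\mathbb E\Delta\le\varepsilon_T+R/C$.*

*The same holds for different distributions $\mathcal D_i$, with $f=\frac1N\sum_if_{\mathcal D_i}$ and $V$ the average gradient variance, if the server holds two hidden samples from each $\mathcal D_i$.*

In this variant the server breaks even in expectation under honest play. The proofs for this section are in Appendix B.

## 6 Stochastic gradient descent

### 6.1 Strongly convex objectives

Let $m$ and $B$ be the strong convexity and smoothness constants. Fix $\eta\ge1$ and set $\gamma_t=\frac4{m(t+\eta)}$ and $\rho_t=\frac2{t+\eta}$. Define auxiliary iterates by $u_1=\theta_1$ and
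$$u_{t+1}=(1-\rho_t)u_t+\rho_t\theta_t+\gamma_t(\bar m_t-\nabla_t).\tag{5}$$
We use the payments (4) with
$$y_t=w_t(1-\rho_t)(u_t-\theta_t),\qquad q_t=w_t\gamma_t,\qquad w_t=\frac{4B(t+\eta-1)}{m(T+\eta)(T+\eta-1)}.\tag{6}$$
The server obtains $\hat y_t$ by running (5) with $a_t$ in place of $\nabla_t$.

**Theorem 6.1 (main result).** *Let $f$ be $m$-strongly convex with global minimizer $\theta^*\in W$, and $B$-smooth and $L$-Lipschitz on $W$. Suppose $V(\theta)\le M+M_V\|\nabla f(\theta)\|^2$ on $W$, and put $k_0=4B^2(1+2M_V/n)/m^2$. With an unbiased audit, every rational profile of unrestricted strategies satisfies*
$$\mathbb E f(\theta_{T+1})-f(\theta^*)\le\varepsilon_T+\frac RC,\qquad \varepsilon_T=\frac{16B(M+\tau^2)}{m^2nT}+\frac{4BL^2(\eta^2+k_0^2)}{m^2T^2}.$$
*In particular, suppose each $U^i$ is an $L_U$-Lipschitz function of $(f(\theta^1),\dots,f(\theta^N))$ in the $\ell_1$ norm. Then one can take $R=2NL_UL^2/m$, and every $C\ge RnT$ gives*
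$$\mathbb E f(\theta_{T+1})-f(\theta^*)\in O\Big(\frac{1+M+\tau^2}{NT}\Big)+O\Big(\frac1{T^2}\Big).$$

The usual analysis of SGD contains the term $\langle\bar m_t-\nabla_t,\theta_t-\theta^*\rangle$, for which the server cannot charge because it does not know $\theta^*$. The iterates $u_t$ receive the same errors with the opposite sign. Adding the squared distances of $u_t$ and $\theta_t$ to $\theta^*$ therefore cancels $\theta^*$ from this term. Appendix C gives the proof.

We do not need the assumptions of Dorner et al. that the gradient noise is Lipschitz and that $\eta$ is large. Since $q_t\ge 8B/(m^2(T+\eta)^2)$, Theorem 5.2(b) applies once $C>Rdm^2(T+\eta)^2/(32B\tau^2)$. Taking $\tau=1$ then gives exact honesty against noise attacks at the same order of convergence.

When rewards depend only on the loss of the server's model, a constant weight is already useful.

**Corollary 6.2.** *In the setting of Theorem 6.1, let $U^i=h^i(f(\theta_{T+1}))$ with $h^i$ $\Lambda$-Lipschitz, and let $C=2\Lambda>0$.*

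*(a) Against honest opponents, no strategy gains more than $(2n+1)\Lambda\varepsilon_T$ over honesty.*

*(b) If each $h^i$ is nondecreasing, every rational profile has expected excess loss at most $2\varepsilon_T$.*

For fixed $N$, the gain in (a) vanishes as $1/T$, whereas the gain in Proposition 4.1 diverges. Part (b) covers players who only want to damage the model, as in the experiments of Dorner et al.

### 6.2 Beyond strong convexity

**Theorem 6.3.** *Let $f$ be $B$-smooth on $\mathbb R^d$, let $V\le M$, and use a constant step size $\gamma\le1/B$. In each case below there are payments (4) such that, with an unbiased audit, every rational profile satisfies the stated bound.*

*(a) If $f$ is convex with a global minimizer $\theta^*\in W$, then*
$$\mathbb Ef\Big(\frac1T\sum_{t=1}^T\theta_t\Big)-f(\theta^*)\le\frac{2\|\theta_1-\theta^*\|^2}{\gamma T}+\frac{2\gamma(M+\tau^2)}n+\frac RC .$$

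*(b) If $W=\mathbb R^d$ and $f$ is bounded below, then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2(f(\theta_1)-\inf f)}{\gamma T}+\frac{B\gamma(M+\tau^2)}n+\frac RC .$$

*Theorem 5.2 and Corollary 5.3 apply in both cases.*

With $\gamma=\min\{1/B,\sqrt{n/T}\}$ and $C\ge R\sqrt{nT}$, both bounds are $O(1/\sqrt{NT}+1/T)$. This is the standard rate of honest minibatch SGD (Ghadimi and Lan, 2013).

## 7 Conclusion

We showed that payments can preserve the convergence rate of honest federated learning without restricting how training messages are manipulated.

The mechanism has costs. It needs transferable utility and an unbiased audit, and it removes two players from training unless the server takes their roles. Our leading constant is $16B/m^2$, compared with $8B/(3m^2)$ in Dorner et al. Payments are controlled only in expectation, and realized transfers can be large, especially at the weights needed for exact honesty. Under a truthful audit the bank breaks even against honest trainers, but in general we only bound its expected loss by $nC\varepsilon_T$. Finally, we have not proved that exact equilibria exist in the full infinite strategy space, and we report no experiments.

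## A Proofs on the limits of honesty

**Proof of Proposition 4.1.** Condition on the past and put $v_j=\mathbb E(m^j_t-\theta_t)^2$. Honest errors are independent and centered, with $v_j=1$. The player who sends zero has a constant error, with $v_i=\theta_t^2\le\frac14$. All cross terms vanish, so for every $j$,
$$\mathbb E(m^j_t-\bar m_t)^2=\frac{N-2}Nv_j+\frac1{N^2}\sum_lv_l .$$
Player $i$'s expected payment in round $t$ is therefore $C_t\frac{N-2}N(v_i-1)\le-\frac{3(N-2)}{4N}C_t$.

If instead all other players send zero, player $i$ pays $\frac{N-2}N\sum_tC_t(m^i_t)^2$. This is minimized by sending zero. ∎

**Proof of Proposition 4.2.** (a) Fix $p$ and $i$. For $z\in\{0,1\}^T$, player $i$ can follow the honest strategy as if its data were $z$. Since datasets are independent, this earns the honest expected reward conditional on $x^i=z$. The honest reward is an average of these values with positive weights. At an equilibrium they must therefore all be equal.

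Apply this to $U=0$ and to $U(s)=\lambda^{-2}\cos(\lambda\sqrt{2s})$, which is 1-Lipschitz on $[0,\infty)$ for every $\lambda\ne0$. Subtracting cancels the payments. It follows that $\mathbb E_p[\cos(\lambda(\theta-p))\mid x^i]$ is constant for every $i$, and hence
$$\mathbb E_p\Big[\cos(\lambda(\theta-p))\sum_{i,t}(x^i_t-p)\Big]=0.\tag{7}$$
The law of $\theta$ given the data does not depend on $p$. So $\varphi(p)=\mathbb E_pe^{\mathrm i\lambda\theta}$ is a polynomial in $p$, and
$$p(1-p)\varphi'(p)=\mathbb E_p\Big[e^{\mathrm i\lambda\theta}\sum_{i,t}(x^i_t-p)\Big].$$
Write $\varphi'=P+\mathrm iQ$ with real polynomials $P,Q$. By (7), $P(p)\cos\lambda p+Q(p)\sin\lambda p=0$ on $(0,1)$, and so on $\mathbb R$ by analyticity. Then $P$ vanishes on $(\pi/\lambda)\mathbb Z$, which gives $P=0$ and in turn $Q=0$. Thus the characteristic function of $\theta$ does not depend on $p$.

(b) Take an equilibrium at $p=\frac14$. At $p=\frac34$, let each player discard its data, draw Bernoulli$(\frac14)$ samples privately, and play that equilibrium. Messages, payments and output have the same law as before. A deviator's real data is now independent of the other players' data and seeds. Any deviation can therefore be reproduced at $p=\frac14$ with private randomness, and is unprofitable.

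We obtain two equilibria with the same law of $\theta$. Since $f_{1/4}(\theta)+f_{3/4}(\theta)\ge\frac1{16}$ for all $\theta$, one of them has expected loss at least $\frac1{32}$. ∎

## B Proofs on the mechanism

Define the *share* of trainer $i$ as
$$S^i=\sum_{t=1}^T\Big[\langle m^i_t+\nu_t-\nabla_t,\;y_t+q_t\bar m_t\rangle-\frac{q_t}n(V_t+\tau^2)\Big].$$
All vectors here and in (4) are square-integrable, by the moment assumptions and the nonexpansiveness of $\Pi_W$. By (1) and (3), on every run,
$$\Delta\le\varepsilon_T+\frac1n\sum_{i=1}^nS^i.\tag{8}$$

**Lemma B.1.** *For an unbiased audit there is a constant $c\ge0$ such that $\mathbb Ep^i=C(\mathbb ES^i-c)$ for every trainer and all trainer strategies. For a truthful audit, $c=0$.*

*Proof.* Condition on the trainers' data and seeds and on the server noise. These determine the whole training run and are independent of the auditor's samples and noise. The sequences $(a_t)$ and $(b_t)$ are then independent of each other, and both have mean $(\nabla_t)$.

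By linearity, $\hat y_t$ has conditional mean $y_t$, and it is conditionally independent of $b_t$. The inner product in (4) therefore has the inner product in $S^i$ as its conditional mean. Also, $\frac12\|a_t-b_t\|^2$ has conditional mean $V_t+\kappa_t$, where $\kappa_t$ is the average variance of the auditor's two noise terms. Take $c=\sum_tq_t\kappa_t/n$. ∎

**Lemma B.2.** *If trainer $i$ plays a noise attack, then for arbitrary strategies of the others,*
$$\mathbb ES^i=\frac1n\sum_tq_t\,\mathbb E\|\delta_t\|^2 .$$
*In particular, $\mathbb ES^i=0$ for honest messages.*

*Proof.* Let $\mathcal F_t$ be generated by all data and seeds of the other trainers, together with $x^i_s,\xi_s,\nu_s$ for $s<t$. By induction, $\theta_1,\dots,\theta_t$ and $\bar m_1,\dots,\bar m_{t-1}$ are $\mathcal F_t$-measurable. Hence so are $y_t$ and the messages $m^j_t$ for $j\ne i$.

The variables $x^i_t,\xi_t,\nu_t$ are independent of each other and of $\mathcal F_t$. Put $e_t=g(\theta_t,x^i_t)-\nabla_t$. Given $\mathcal F_t$, the vectors $e_t,\delta_t,\nu_t$ are centered and pairwise orthogonal in $L^2$. For the pair $e_t,\delta_t$, this follows by integrating over $\xi_t$ first. Now
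$$m^i_t+\nu_t-\nabla_t=e_t+\delta_t+\nu_t,\qquad y_t+q_t\bar m_t=z_t+q_t\Big(\frac{e_t+\delta_t}n+\nu_t\Big)$$
with $z_t$ measurable with respect to $\mathcal F_t$. Since $\mathbb E\|\nu_t\|^2=\tau^2/n$, the inner product of these two vectors has conditional mean
$$\frac{q_t}n\big(V_t+\mathbb E[\|\delta_t\|^2\mid\mathcal F_t]+\tau^2\big).$$
Subtract $\frac{q_t}n(V_t+\tau^2)$, take expectations and sum over $t$. ∎

**Proof of Theorem 5.1.** By the two lemmas, an honest trainer pays $-Cc$ in expectation whatever the others do. This proves (a).

At any profile, switching to honesty therefore lowers trainer $i$'s expected payment by exactly $C\,\mathbb ES^i$. It lowers $\mathbb EU^i$ by at most $R$. Rationality gives $\mathbb ES^i\le R/C$ for each $i$, and (b) follows from (8). ∎

Since $\Delta\ge0$, inequality (8) also gives $\sum_{i\le n}\mathbb Ep^i\ge-nC\varepsilon_T$ under a truthful audit. This is the bound on the bank's loss stated in Section 7.

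**Proof of Theorem 5.2.** By the lemmas, a noise attack raises the expected payment by exactly $\frac Cn\sum_tq_t\mathbb E\|\delta_t\|^2$. It raises $\mathbb EU^i$ by at most $R$, which proves (a).

For (b), shift $U^i$ so that it lies in $[0,R]$. We remove the perturbations one at a time, as in Lindeberg's replacement method. Let $\sigma_t$ follow the attack through round $t$ and send honest messages afterwards. Then $\sigma_T$ is the attack and $\sigma_0$ sends only honest messages.

To compare $\sigma_t$ with $\sigma_{t-1}$, condition on all randomness except $\xi_t$ and $\nu_t$. For a fixed vector $v$, the aggregate $\bar m_t$ equals $v+\delta_t/n+\nu_t$ under $\sigma_t$ and $v+\nu_t$ under $\sigma_{t-1}$. Later messages and all final models depend on $(\xi_t,\nu_t)$ only through $\bar m_t$. So in both cases $U^i=\psi(\bar m_t)$ for the same measurable $\psi:\mathbb R^d\to[0,R]$.

Let $s^2=\tau^2/(nd)$ and $\phi(z)=\mathbb E\psi(z+\nu_t)$. For a unit vector $e$, let $G=\langle e,\nu_t\rangle/s$, which is standard normal. Differentiating the Gaussian density twice gives
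$$|\partial_e^2\phi(z)|=\frac1{s^2}\Big|\mathbb E\Big[\Big(\psi(z+\nu_t)-\frac R2\Big)(G^2-1)\Big]\Big|\le\frac R{2s^2},$$
because $\mathbb E(G^2-1)=0$ and $\mathbb E|G^2-1|=4\exp(-1/2)/\sqrt{2\pi}<1$. Since $\delta_t$ is centered and independent of $\nu_t$, Taylor's theorem yields
$$\mathbb E_{\xi_t}\phi(v+\delta_t/n)-\phi(v)\le\frac{R}{4s^2n^2}\mathbb E_{\xi_t}\|\delta_t\|^2=\frac{Rd}{4\tau^2n}\mathbb E_{\xi_t}\|\delta_t\|^2 .$$
The law of $\delta_t$ is the same under $\sigma_t$ and $\sigma_T$. Summing over $t$ and subtracting the extra payment, the attack's net gain is at most
$$\frac1n\sum_t\Big(\frac{Rd}{4\tau^2}-Cq_t\Big)\mathbb E\|\delta_t\|^2 .$$
This is negative unless every $\delta_t$ is almost surely zero. ∎

**Remark B.3.** Dorner et al. let a player subtract its own last-round noise from the final update. To allow this in (b), let the server give each player $j$ a private copy $\bar m_T+\nu^j$, where the $\nu^j$ are independent copies of $\nu_T$. Let trainer $i$'s defense also depend on its corrected copy $\bar m_T+\nu^i-\delta_T/n$. Only the step $t=T$ changes. There the attack shifts the Gaussian pair $(\nu_T,\nu^i)$ by $(\delta_T/n,-\delta_T/n)$, which has twice the squared norm. The same argument in $\mathbb R^{2d}$ proves (b) with the threshold on $C$ doubled.

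**Proof of Corollary 5.3.** If a cartel $K$ switches jointly to honesty, each member's data is used only in that member's honest messages. Lemma B.2 then applies to every member. The hypothesis gives $C\sum_{i\in K}\mathbb ES^i\le|K|R$. Sum over cartels and apply (8).

For different distributions, replace the explicit $\nabla_t$ and $V_t$ in $S^i$ by the gradient and variance under $\mathcal D_i$, leaving $y_t$ unchanged. The shares have the same average as before, so (8) holds. Lemma B.2 holds with $e_t$ centered at the gradient under $\mathcal D_i$.

Let $a^j_t,b^j_t$ be the gradients at the server's two samples from $\mathcal D_j$. In (4), compute $\hat y_t$ from $\frac1N\sum_ja^j_s$, and use $a^i_t,b^i_t$ elsewhere. Lemma B.1 holds by the same conditional independence, and the argument above applies. ∎

## C Proofs on stochastic gradient descent

By Theorem 5.1, it suffices to construct certificates, which is a deterministic task. Write $\zeta_t=\bar m_t-\nabla_t$ and $M_\tau=M+\tau^2$. In the convex cases, put
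$$A_t=\|\theta_t-\theta^*\|^2,\qquad A'_t=\|u_t-\theta^*\|^2,\qquad \Phi_t=A_t+A'_t .$$

**Lemma C.1.** *Let $\theta^*\in W$, let $u_t$ follow (5) with any $\rho_t\in[0,1]$ and $\gamma_t>0$, and define*
$$r_t=\langle\zeta_t,\;(1-\rho_t)(u_t-\theta_t)+\gamma_t\bar m_t\rangle-\frac{\gamma_t}n(V_t+\tau^2).$$
*For every sequence of aggregates,*
$$\Phi_{t+1}\le\|\theta_t-\gamma_t\nabla_t-\theta^*\|^2+\rho_tA_t+(1-\rho_t)A'_t+\frac{2\gamma_t^2}n(V_t+\tau^2)+2\gamma_tr_t .$$

*Proof.* Let $P=\theta_t-\gamma_t\nabla_t$ and $Q=(1-\rho_t)u_t+\rho_t\theta_t$. Then $\theta_{t+1}=\Pi_W(P-\gamma_t\zeta_t)$ and $u_{t+1}=Q+\gamma_t\zeta_t$. Since the projection is nonexpansive,
$$\begin{aligned}\Phi_{t+1}&\le\|P-\gamma_t\zeta_t-\theta^*\|^2+\|Q+\gamma_t\zeta_t-\theta^*\|^2\\&=\|P-\theta^*\|^2+\|Q-\theta^*\|^2+2\gamma_t\langle\zeta_t,\;Q-P+\gamma_t\zeta_t\rangle .\end{aligned}$$
Here $Q-P+\gamma_t\zeta_t=(1-\rho_t)(u_t-\theta_t)+\gamma_t\bar m_t$. Convexity of the squared norm gives $\|Q-\theta^*\|^2\le\rho_tA_t+(1-\rho_t)A'_t$. ∎

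**Proof of Theorem 6.1.** For $\theta\in W$,
$$\frac m2\|\theta-\theta^*\|^2\le f(\theta)-f(\theta^*)\le L\|\theta-\theta^*\| .$$
Hence $\|\theta-\theta^*\|\le D:=2L/m$ and $0\le f(\theta)-f(\theta^*)\le2L^2/m$. The latter justifies the stated value of $R$.

Since $\nabla f(\theta^*)=0$, we have $\langle\nabla_t,\theta_t-\theta^*\rangle\ge mA_t$ and $\|\nabla_t\|^2\le B^2A_t$. Therefore
$$\|\theta_t-\gamma_t\nabla_t-\theta^*\|^2\le(1-2\gamma_tm+\gamma_t^2B^2)A_t,\qquad V_t\le M+M_VB^2A_t .$$
Let $K=B^2(1+2M_V/n)$. As $\rho_t=\gamma_tm/2\le1$, Lemma C.1 gives
$$\Phi_{t+1}\le(1-\rho_t)\Phi_t+\gamma_t(\gamma_tK-m)A_t+\frac{2\gamma_t^2M_\tau}n+2\gamma_tr_t .$$
Put $k=t+\eta$ and multiply by $k(k-1)$. Using $k_0=4K/m^2$, we have
$$k(k-1)\gamma_t(\gamma_tK-m)=4\,\frac{k-1}k(k_0-k)\le4(k_0-k)_+ ,$$
and so
$$k(k-1)\Phi_{t+1}\le(k-1)(k-2)\Phi_t+4(k_0-k)_+D^2+\frac{32M_\tau}{m^2n}+\frac{8(k-1)}mr_t .$$
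Sum over $t$. The terms in $\Phi$ telescope, $\Phi_1\le2D^2$, and $\sum_t(k_0-t-\eta)_+\le k_0^2/2$. With $Z=(T+\eta)(T+\eta-1)\ge T^2$, we get
$$Z\,\Phi_{T+1}\le2(\eta^2+k_0^2)D^2+\frac{32M_\tau T}{m^2n}+\frac8m\sum_t(t+\eta-1)r_t .$$
Smoothness gives $f(\theta_{T+1})-f(\theta^*)\le\frac B2\Phi_{T+1}$, and thus
$$f(\theta_{T+1})-f(\theta^*)\le\varepsilon_T+\sum_tw_tr_t .$$
This is (3) for the choice (6). By (5), $y_t$ has the form required in Definition 2. Theorem 5.1(b) now gives the bound, and the asymptotic statement follows from $n\ge N/3$. ∎

**Proof of Corollary 6.2.** Let $\Delta=f(\theta_{T+1})-f(\theta^*)$.

(a) Under honest play, $\mathbb E\Delta\le\varepsilon_T$ by (8) and Lemma B.2. Suppose only trainer $i$ deviates, and let $E\ge0$ be the resulting expected excess loss. The other shares still have mean zero, so (8) gives $\mathbb ES^i\ge n(E-\varepsilon_T)$. The deviator gains at most
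$$\Lambda(E+\varepsilon_T)-2\Lambda n(E-\varepsilon_T)\le(2n+1)\Lambda\varepsilon_T .$$

(b) At the given profile, $\mathbb EU^i\le h^i(f(\theta^*))+\Lambda\,\mathbb E\Delta$. After a switch to honesty, $U^i\ge h^i(f(\theta^*))$ by monotonicity. Rationality therefore gives $2\Lambda\,\mathbb ES^i\le\Lambda\,\mathbb E\Delta$. By (8), $\mathbb E\Delta\le\varepsilon_T+\frac12\mathbb E\Delta$, and $\mathbb E\Delta$ is finite. ∎

**Proof of Theorem 6.3.** (a) Use (5) with $\rho_t=0$ and $\gamma_t=\gamma$. Cocoercivity gives $\|\nabla_t\|^2\le B\langle\nabla_t,\theta_t-\theta^*\rangle$. With $\gamma\le1/B$ and convexity,
$$\|\theta_t-\gamma\nabla_t-\theta^*\|^2\le A_t-\gamma\langle\nabla_t,\theta_t-\theta^*\rangle\le A_t-\gamma\big(f(\theta_t)-f(\theta^*)\big).$$
Insert this into Lemma C.1, sum over $t$, divide by $\gamma T$ and apply Jensen's inequality:
$$f\Big(\frac1T\sum_t\theta_t\Big)-f(\theta^*)\le\frac{2A_1}{\gamma T}+\frac{2\gamma M_\tau}n+\frac2T\sum_tr_t .$$
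This is a certificate with $y_t=\frac2T(u_t-\theta_t)$ and $q_t=2\gamma/T$.

(b) Smoothness and the identity $\|\bar m_t\|^2=\|\nabla_t\|^2+\langle\zeta_t,\bar m_t+\nabla_t\rangle$ give
$$\begin{aligned}f(\theta_{t+1})&\le f(\theta_t)-\gamma\langle\nabla_t,\bar m_t\rangle+\frac{B\gamma^2}2\|\bar m_t\|^2\\&=f(\theta_t)-\frac\gamma2(2-B\gamma)\|\nabla_t\|^2+\frac\gamma2\langle\zeta_t,\;B\gamma\bar m_t-(2-B\gamma)\nabla_t\rangle .\end{aligned}$$
Set $y_t=-(2-B\gamma)\nabla_t/T$ and $q_t=B\gamma/T$. Sum over $t$, multiply by $2/(\gamma T)$ and use $2-B\gamma\ge1$:
$$\frac1T\sum_t\|\nabla_t\|^2\le\frac{2(f(\theta_1)-\inf f)}{\gamma T}+\sum_t\langle\zeta_t,\;y_t+q_t\bar m_t\rangle .$$
Since $\sum_t\frac{q_t}n(V_t+\tau^2)\le B\gamma M_\tau/n$, this is a certificate of level $\frac{2(f(\theta_1)-\inf f)}{\gamma T}+\frac{B\gamma M_\tau}n$.

In both cases, the claims follow from the results of Section 5. ∎
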